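# Identifiability of Word Senses, with Applications to Sense Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding of a polysemous word is often described as a superposition of sense vectors, but these vectors are defined through a hand-labeled corpus that nobody has. Here it is shown that, in the log-linear discourse model, unlabeled text already determines them. For almost all sense vectors in dimension $d$, and any unknown density of discourses, a vocabulary of $d+2$ words determines the smallest sense inventory, its frequencies, and its vectors up to one affine map. This holds however many senses the words have, and it fails with $d+1$ words. The price of ignoring senses is also found exactly: reproducing the text with fewer senses for $j$ of the $V$ words, and no more for the rest, takes dimension $\min(d+j,V-1)$. The proofs use the Ax–Schanuel theorem. Finally, for random sense vectors and a vocabulary nearly linear in $d$, a semidefinite program recovers all senses from three derivatives of the word probabilities at one context, given in unknown nonlinear coordinates.

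## 1 Introduction

*Word embeddings* give a word such as *crane* a single vector, although it can name a bird or a machine. Arora et al. (2018) argued that the separate meanings survive inside this vector. Their *Linearity Assertion* says that

$$v_{\textit{crane}}\approx \alpha_1 v_{\textit{crane1}}+\alpha_2 v_{\textit{crane2}}+\cdots \tag{1}$$

where the $\alpha_i$ are the relative frequencies of the senses. The vectors on the right come from a thought experiment. An annotator labels every occurrence with its sense, and the labeled tokens obey a log-linear generative model.

This leaves a prior question open. *Does the right side of (1) belong to the language or to the annotator?* Doubts about the objectivity of senses are old (Kilgarriff, 1997), and here they take a precise form. Two different labelings of the same text might both obey the model exactly, yet disagree on how many senses *crane* has.

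This can happen. Suppose that a hidden number $c$ describes the topic, and word $j$ appears with probability proportional to $(1+e^c)^j$. Expanding the power gives word $j$ exactly $j+1$ log-linear senses. An annotator who describes the topic by $c'=\log(1+e^c)$ finds that every word has one sense. Since the topic is hidden, polysemy can be traded for a nonlinear change of its coordinates.

The current paper shows that such trades require an arithmetic coincidence. Section 2 proves that, outside a null set of sense vectors, the text determines the senses once the vocabulary exceeds the dimension by two. It also shows that each additional dimension can hide the senses of essentially one word. Section 3 gives an algorithm for word sense induction (WSI) in this model. Section 4 shows that the conditions on vocabulary size, sense vectors and window length are needed. The results concern exact distributions, and no sample complexity is claimed.

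The closest earlier theory is *linear identifiability* for softmax models with one vector per word (Khemakhem et al., 2020; Roeder et al., 2021). Marconato et al. (2025) extended it to models of unequal dimension, and Nielsen et al. (2026) gave approximate versions. These results need no density or genericity assumption. However, they rely on log-odds being linear in the hidden vector, which fails for a word with two senses. Identifiability results for softmax mixtures and gates assume that the features or inputs are observed (Bing et al., 2024; Nguyen et al., 2025), whereas here both sides of every inner product are hidden. Our model is also the output layer of the sense induction system PolyLM (Ansell et al., 2021). We know of no earlier identifiability theorem for it.

## 2 Justification for the Thought Experiment

### 2.1 Discourse Model with Hidden Senses

There are $V$ words. A *model* of dimension $d\ge1$ gives each word $w$ a set $S_w$ of $k_w\ge1$ senses, with $N=\sum_w k_w$ in total. Sense $s$ has a vector $v_s\in\mathbb R^d$ and a bias $b_s$. Senses of the same word have distinct vectors, since otherwise they could be merged. Put

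$$\ell_s(c)=\langle v_s,c\rangle+b_s,\qquad F_w(c)=\sum_{s\in S_w}e^{\ell_s(c)},\qquad Z(c)=\sum_w F_w(c).$$

To generate a window, draw a *discourse* $c$ from a distribution $\pi$, emit senses independently with probabilities $e^{\ell_s(c)}/Z(c)$, and erase the labels. Thus

$$\Pr[w_1,\dots,w_n]=\int\prod_{i=1}^n p(w_i\mid c)\,d\pi(c),\qquad p(w\mid c)=\frac{F_w(c)}{Z(c)}. \tag{2}$$

Write $p(c)$ for the vector of word probabilities. With Gaussian $\pi$ and zero biases, the labeled text follows the Gaussian walk model of Arora et al. (2018). We assume nothing about the partition function $Z$.

A *rival* is any model that gives the same probabilities (2) for every $n$. Its parameters carry primes. Its vectors, numbers of senses and discourse distribution are unrestricted.

Some rivals are harmless. One can rename the senses of a word, change the discourse coordinates by an invertible affine map, or add the same affine function to every $\ell_s$. Models related by these operations are *equivalent*. They generate the same labeled text, and their sense vectors differ by one invertible affine map.

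Call a model *generic* if, for every $j\le d$ and all linearly independent $a^1,\dots,a^j\in\mathbb Q^N$ whose entries sum to zero, the vectors $\sum_s a^i_sv_s$ are linearly independent over $\mathbb R$. This excludes countably many proper algebraic sets, so almost every choice of sense vectors is generic.

We first turn equality of texts into a local change of coordinates.

**Lemma 1.** *(a) Let $E$ be a real-analytic subset of an open set in $\mathbb R^d\times\mathbb R^{d'}$. If its projection to $\mathbb R^d$ has positive measure, then $E$ contains the graph of an analytic map on a ball.*

*(b) If $\pi$ has a density, then for every rival there are a ball $U\subset\mathbb R^d$ and an analytic map $\varphi:U\to\mathbb R^{d'}$ with $p'(\varphi(c))=p(c)$.*

*Proof.* (a) The set $E$ is a countable union of analytic submanifolds (Bierstone and Milman, 1988). By Sard's theorem, the projection is a submersion at some point of one of them. The analytic implicit function theorem gives a local section there.

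(b) The numbers (2) are the moments of the bounded random vector $p(c)$. So $p(c)$ and $p'(c')$ have the same law, and $p(c)\in p'(\mathbb R^{d'})$ for $\pi$-almost every $c$. Apply (a) to $\{(c,c'):p(c)=p'(c')\}$. ∎

### 2.2 Nonlinear Changes of Discourse

The main tool is the following theorem of Ax (1971, Theorem 3), specialized to analytic functions.

**Ax–Schanuel theorem.** *Let $y_1,\dots,y_q$ be real-analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})\ge q+\operatorname{rank}(\partial y_i/\partial c_j),$$

*where the rank is taken at a generic point.*

It will show that every rival of moderate dimension contains the true discourse linearly.

**Theorem 1.** *Take a generic model and any second model of dimension $d'\le V-2$. Suppose $p'\circ\varphi=p$ for an analytic map $\varphi$ on a ball $U$. Then there is an affine map $B$ with $c=B(\varphi(c))$ on $U$. In particular, $d'\ge d$.*

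*Proof.* Add to all $v_s$ a common vector outside their rational span. This gives an equivalent model in which, by genericity, the $v_s$ are linearly independent over $\mathbb Q$. Distinct monomials in the functions $x_s=e^{\ell_s}$ then have distinct exponents, so the $x_s$ are algebraically independent over $\mathbb R$.

For each sense $t$ of the second model, define on $U$

$$\ell'_t(c)=\langle v'_t,\varphi(c)\rangle+b'_t+\log Z(c)-\log Z'(\varphi(c)),\qquad x'_t=e^{\ell'_t}.$$

The hypothesis becomes

$$\sum_{s\in S_w}x_s=F_w=\sum_{t\in S'_w}x'_t\quad\text{for every }w. \tag{3}$$

Let $\mathcal H$ be the space of analytic functions on $U$ modulo constants. For a $\mathbb Q$-subspace $L\subset\mathcal H$, let $r(L)$ be the dimension of its *real* span. Let $\Lambda$ be the $\mathbb Q$-span of all differences $\ell_s-\ell_{\tilde s}$, and define $\Lambda'$ likewise from the $\ell'_t$. Since $\Lambda'$ lies in the real span of the coordinates of $\varphi$, we have $r(\Lambda')\le d'$. Genericity says that

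$$r(L)=\min(\dim_{\mathbb Q}L,\ d)\quad\text{for every }L\subset\Lambda. \tag{4}$$

*First, we put Ax's theorem in linear form.* Let $\mathbb F$ be the field of fractions of the analytic functions on $U$. Let $\mathrm D:\mathbb F\to\Omega$ be the universal derivation into the Kähler differentials of $\mathbb F$ over $\mathbb R$. In characteristic zero, the $\mathbb F$-rank of $\mathrm Df_1,\dots,\mathrm Df_q$ equals $\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_q)$. Define the $\mathbb F$-linear map

$$\theta:\mathbb F\otimes_{\mathbb Q}\mathcal H\to\Omega,\qquad \theta(f\otimes y)=f\,e^{-y}\,\mathrm D(e^y).$$

Take a $\mathbb Q$-basis $y_1,\dots,y_q$ of $\Lambda+\Lambda'$. The rank of $\theta$ on $\mathbb F\otimes(\Lambda+\Lambda')$ is the transcendence degree of the $e^{y_i}$. Adjoining the $y_i$ raises that degree by at most $r(\Lambda+\Lambda')$. Their Jacobian has rank at least $r(\Lambda)$, because $\Lambda$ consists of affine functions. With $\Lambda_0=\Lambda\cap\Lambda'$, Ax's theorem therefore gives

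$$\dim\ker\theta|_{\mathbb F\otimes(\Lambda+\Lambda')}\le r(\Lambda+\Lambda')-r(\Lambda)\le d'-r(\Lambda_0). \tag{5}$$

*Next, each word supplies an element of the kernel.* Form its two formal superpositions of senses, and their difference:

$$\sigma_w=\sum_{s\in S_w}\frac{x_s}{F_w}\otimes\ell_s,\qquad \sigma'_w=\sum_{t\in S'_w}\frac{x'_t}{F_w}\otimes\ell'_t,\qquad \rho_w=\sigma_w-\sigma'_w.$$

By (3), $\theta(\sigma_w)=\mathrm DF_w/F_w=\theta(\sigma'_w)$. So $\theta(\rho_w)=0$.

Consider $\lambda\mapsto\sum_w\lambda_w\rho_w$ on the $(V-1)$-dimensional space of $\lambda\in\mathbb F^V$ with $\sum_w\lambda_w=0$. The weights in each superposition sum to one, so $\sum\lambda_w\sigma_w\in\mathbb F\otimes\Lambda$ and $\sum\lambda_w\sigma'_w\in\mathbb F\otimes\Lambda'$. By (5), the map has rank at most $d'-r(\Lambda_0)$.

If $\lambda$ is in its kernel, the two sums agree and so lie in $\mathbb F\otimes\Lambda_0$. The $\sigma_w$ are linearly independent, because they involve disjoint sets of the $\mathbb Q$-independent $\ell_s$. Hence the kernel has dimension at most $\dim_{\mathbb Q}\Lambda_0$, and

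$$V-1\le d'-r(\Lambda_0)+\dim_{\mathbb Q}\Lambda_0.$$

Since $d'\le V-2$, we get $\dim_{\mathbb Q}\Lambda_0>r(\Lambda_0)$. By (4), $r(\Lambda_0)=d$. So every coordinate of $c$ lies in the real span of $\Lambda'$, and is an affine function of $\varphi(c)$. Differentiating gives $d'\ge d$. ∎

For later use, substituting $r(\Lambda_0)=d$ into (5) shows that

$$\dim_{\mathbb F}\operatorname{span}\{\rho_w-\rho_u:\ w,u\text{ words}\}\le d'-d. \tag{6}$$

### 2.3 Proof of Identifiability

**Theorem 2 (Main).** *Take a generic model in which $V\ge d+2$ and $\pi$ has a density. Every rival of dimension at most $d$ has dimension exactly $d$, and has $k'_w\ge k_w$ for every word. If equality holds for at least two words, and in particular if $N'\le N$, then the rival is equivalent to the model.*

*Proof.* By Lemma 1 and Theorem 1, $d'=d$ and $\varphi$ is an invertible affine map. Change the rival's coordinates so that $\varphi$ is the identity. Then on $U$,

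$$F'_wF_u=F'_uF_w\quad\text{for all }w,u. \tag{7}$$

The sense vectors of the two models generate a free abelian group of finite rank. Distinct exponentials are linearly independent on $U$. So the exponential sums with exponents in this group form a Laurent polynomial ring over $\mathbb R$, which has unique factorization.

For a nonzero element $F$, let $\operatorname{dir}F$ be the $\mathbb Q$-span of the differences of its exponents. Newton polytopes add under multiplication, so $\operatorname{dir}(FG)=\operatorname{dir}F+\operatorname{dir}G$. Also, $F$ has at least $1+\dim\operatorname{dir}F$ terms. Genericity gives

$$\dim\operatorname{dir}F_w=k_w-1,\qquad \operatorname{dir}F_w\cap\operatorname{dir}F_u=0\quad(w\ne u).$$

Thus any common factor of $F_w$ and $F_u$ has a single term and is a unit. By (7), $F'_w=GF_w$ for one exponential sum $G$ and all $w$. Therefore

$$k'_w\ge1+\dim(\operatorname{dir}G+\operatorname{dir}F_w)\ge k_w,$$

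and $k'_w=k_w$ forces $\operatorname{dir}G\subset\operatorname{dir}F_w$. If this happens for two words, then $G$ is a single exponential. Removing it makes the two models' vectors and biases identical.

It remains to show that $\pi'=\pi$. Let $R$ be the $\sigma$-compact set of $c$ such that $p(c)=p(\tilde c)$ for some $\tilde c\ne c$. Suppose $R$ has positive measure. Lemma 1(a), applied off the diagonal, gives an analytic $\psi$ on a ball with $p\circ\psi=p$ and $\psi(c)\ne c$.

Apply the argument above with the model as its own rival. It shows that $\psi$ is affine and invertible, and that $F_w\circ\psi=GF_w$ for a single exponential $G$. Let $m_w$ be the unweighted mean of the sense vectors of $w$. Matching terms and averaging their logarithms gives

$$\langle m_w,\psi(c)-c\rangle=\log G(c)\quad\text{for every }w.$$

The differences $m_w-m_u$ span $\mathbb R^d$ by genericity. So $\psi(c)=c$, a contradiction.

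Hence $\pi(R)=0$. The law of $p(c)$ is the same under $\pi$ and $\pi'$, and $p^{-1}(p(R))=R$, so $\pi'(R)=0$ too. For compact $K$, the sets $K$ and $p^{-1}(p(K))$ differ only inside $R$. Thus $\pi(K)=\pi'(K)$. ∎

**Note: Interpretation.** Among all explanations of the text, choose the smallest dimension and then the fewest senses. Theorem 2 says that the result is unique up to equivalence, and generates the true *labeled* text. Each coefficient in (1) is therefore determined, and so are the vectors, up to a common affine map. Some appeal to parsimony is unavoidable, since multiplying every $F_w$ by the same positive exponential sum splits all senses without changing the text.

**Note: Implications for neural language models.** Suppose two networks with output layers of the form (2) make the same predictions. Suppose the first satisfies the hypotheses of Theorem 2, with its hidden state as the discourse, and the second has no more dimensions or senses. Since $R$ is null, their hidden states agree almost surely up to an affine map. The spanning condition for ordinary softmax layers needs at least $d+1$ words. Generically, arbitrary polysemy costs just one more.

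### 2.4 Trading Senses for Dimensions

An extra dimension lets a rival store $\log F_w(c)$ as a new coordinate and declare $w$ monosemous. One might expect a cleverly chosen coordinate to simplify many words at once. It cannot.

**Theorem 3.** *Under the hypotheses of Theorem 2, take a rival of dimension $d'\le V-2$. At most $d'-d+1$ words have $k'_w<k_w$. If some word has $k'_w=k_w$, then at most $d'-d$ words have $k'_w<k_w$.*

*Proof.* Take $\varphi$ from Lemma 1 and use the notation of the proof of Theorem 1. We claim that if $A$ is a minimal set of words whose $\rho_w$ are linearly dependent, then

$$\sum_{w\in A}k'_w\ge\sum_{w\in A}k_w. \tag{8}$$

Let $L$ and $L'$ be the $\mathbb Q$-spans of the $\ell_s$ and $\ell'_t$ belonging to words of $A$. Then $\dim L=\sum_Ak_w$ and $\dim L'\le\sum_Ak'_w$. Put $X=(L+L')/L'$ and $Y=(L+L')/L$. It suffices to show that $\dim X\le|A|-1\le\dim Y$.

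The $\rho_w$ with $w\in A$ span a subspace of $\ker\theta$ of dimension $|A|-1$. The $x_s$ are algebraically independent, so $\theta$ is injective on $\mathbb F\otimes L$. That subspace therefore embeds in $\mathbb F\otimes Y$, which gives the second inequality.

For the first, fix a $\mathbb Q$-basis of $X$, and let $\zeta_s$ be the rational coordinate vector of the image of $\ell_s$. The image of $F_w\rho_w$ in $\mathbb F\otimes X$ is $z_w=\sum_{s\in S_w}x_s\zeta_s$. Let $\mathcal Z$ be the span of the $z_w$ for $w\in A$. By minimality, the dependence has no zero coefficient. So for each $w\in A$, the other $|A|-1$ vectors already span $\mathcal Z$.

Consequently $\mathcal Z$ is cut out by linear equations with coefficients in $\mathbb R(x_s:s\notin S_w)$. Any such equation $\eta$ satisfies $\sum_{s\in S_w}x_s\,\eta(\zeta_s)=0$. Algebraic independence forces every $\eta(\zeta_s)$ to vanish. Thus $\mathcal Z$ contains all the $\zeta_s$, which span $\mathbb F\otimes X$. This proves (8).

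Let $D=\{w:k'_w<k_w\}$. By (8), the $\rho_w$ with $w\in D$ are independent. Then (6) gives $|D|-1\le d'-d$.

Now suppose $k'_u=k_u$. By (8), either $\rho_u=0$ or the $\rho_w$ with $w\in D\cup\{u\}$ are independent. In both cases the $|D|$ vectors $\rho_w-\rho_u$ are independent, and (6) gives $|D|\le d'-d$. ∎

**Corollary.** *Under the same hypotheses, give each word a budget of between $1$ and $k_w$ senses, with exactly $j$ budgets below $k_w$. The smallest dimension of a rival within these budgets is $\min(d+j,\ V-1)$.*

*Proof.* Appending $\log F_w(c)$ to the discourse for those $j$ words gives a rival of dimension $d+j$. Taking the log-odds against one fixed word as the discourse gives a monosemous rival of dimension $V-1$.

Conversely, let $d'\le V-2$. At most $d'-d+1<V$ words lose senses, and none gains any. So some word keeps its count, and Theorem 3 gives $j\le d'-d$. ∎

**Note.** Yang et al. (2018) observed that mixing softmaxes raises the rank of the matrix of log-probabilities. Such a rank argument can rule out monosemous rivals. The corollary also covers rivals that remain polysemous: removing one of a word's ten senses costs as much as removing nine. We do not know whether the extra $1$ in the first bound of Theorem 3 is ever needed.

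## 3 Towards WSI: Senses from Curvature

The proof of Theorem 2 gives no algorithm. The text determines the law of $p(c)$, and so the surface of word distributions on which it lives. The difficulty is to find the coordinates on this surface in which senses are log-linear.

Suppose we are given the surface near $p(0)$ in arbitrary coordinates $z$. For example, $z$ could be the hidden state of a language model with a nonlinear readout. That is, $c=c(z)$ for an unknown $C^3$ map with $c(0)=0$ and invertible Jacobian $J$ there. The input consists of the first three derivatives

$$g_w,\ H_w,\ T_w\quad\text{of}\quad z\mapsto\log p(w\mid c(z))\quad\text{at }z=0.$$

Let $\alpha_s=e^{b_s}/F_w(0)$ be the probability of sense $s$ given its word $w$ at this discourse. Let $\mu_w,C_w,K_w$ be the mean, covariance and third central moment of $v_s$ under these weights. They are the first three derivatives of $\log F_w$ at zero. When $J=I$, the chain rule gives

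$$
\begin{aligned}
g_w&=\mu_w+\tau,\\
H_w&=C_w+\Gamma^*(g_w),\\
T_w&=K_w+C_w\star\Gamma^*+\Theta^*(g_w).
\end{aligned}\tag{9}
$$

Here the vector $\tau$ and the affine maps $\Gamma^*,\Theta^*$ do not depend on $w$. Writing $\Gamma(g)=\Gamma_0+\sum_m g_m\Gamma_m$, we have $\Gamma^*_m=\nabla^2c_m(0)$ for $m\ge1$, and

$$(C\star\Gamma)_{ijl}=\sum_{m=1}^d\big(C_{im}(\Gamma_m)_{jl}+C_{jm}(\Gamma_m)_{il}+C_{lm}(\Gamma_m)_{ij}\big).$$

The first line of (9) is an exact superposition of senses. The second says that curvature has two sources. The unknown coordinates contribute a part shared across words, while polysemy contributes a positive semidefinite part of rank less than $k_w$. This suggests the following procedure.

**Algorithm 1.**

1. Split the vocabulary into fixed halves $W_1,W_2$. Let $M$ be the inverse of the sample covariance of $\{g_w:w\in W_1\}$.
2. Over affine maps $\Gamma$ from $\mathbb R^d$ to symmetric matrices, solve
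$$\min\sum_{w\in W_2}\langle M,H_w-\Gamma(g_w)\rangle\quad\text{subject to}\quad H_w-\Gamma(g_w)\succeq0\ \ (w\in W_2).$$
For every word, set $\hat C_w=H_w-\Gamma(g_w)$.
3. Put $\hat K_w=T_w-\hat C_w\star\Gamma-\Theta(g_w)$. Find the affine map $\Theta$ from the linear equations $\hat K_w(x,y,\cdot)=0$, for all $x,y\in\ker\hat C_w$ and $w\in W_2$.
4. For each word, output the distribution on affinely independent points with mean $g_w$, covariance $\hat C_w$ and third central moment $\hat K_w$.

This is one semidefinite program in $O(d^3)$ variables, followed by linear algebra. We analyze it in exact arithmetic. It does not need the numbers $k_w$.

**Theorem 4.** *There is an absolute constant $\kappa$ such that the following holds. Let $k_w\le k$ for all $w$, $d\ge20k$, and $V\ge\kappa k^4d\log d$. Fix any biases, and draw the sense vectors independently from $N(0,I_d)$. With probability at least $0.99$, simultaneously for all maps $c(z)$ as above, Algorithm 1 returns every $k_w$, every $\alpha_s$, and the vectors $J^\top v_s$ up to a common translation.*

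*Proof.* Every step commutes with linear changes of $z$ and with a common translation of the $g_w$. So assume $J=I$ and $\tau=0$. Put $n=|W_2|$. Sums over words run over $W_2$ unless indicated. We use four random events, each of which fails with probability at most $1/400$ for large enough absolute constants $\kappa_i$ and $\kappa$.

Let $\xi_w=(1,\mu_w)$, and let $Q_w$ be the orthogonal projector onto $\ker C_w$. We have $\mu_w\sim N(0,\gamma_wI)$, where $\gamma_w=\sum_{s\in S_w}\alpha_s^2\in[1/k,1]$.

The unweighted mean $m_w\sim N(0,I/k_w)$ is independent of the centered vectors $v_s-m_w$. These determine both $Q_w$ and $\mu_w-m_w$. Negating them fixes the former and negates the latter. Hence

$$\mathbb E[\mu_w\mid Q_w]=0,\qquad \mathbb E[\xi_w\xi_w^\top\mid Q_w]\succeq I/k. \tag{10}$$

The matrix $P_w=I-Q_w$ projects onto a uniformly random subspace of dimension $k_w-1$. Since $\|QXQ\|_F^2\ge\|X\|_F^2-\|PX\|_F^2-\|XP\|_F^2$, every fixed $X$ satisfies

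$$(1-2k/d)\|X\|_F^2\le\mathbb E\|Q_wXQ_w\|_F^2\le\|X\|_F^2. \tag{11}$$

*First, every error in $\Gamma$ is visible on the kernels.* For an affine matrix-valued map $\Delta$, put $\|\Delta\|^2=\sum_{m=0}^d\|\Delta_m\|_F^2$ and $a_w=\|Q_w\Delta(\mu_w)Q_w\|_F$. We show that, for all $\Delta$,

$$\sum_w a_w\ge\frac{n\,\|\Delta\|}{\kappa_1\sqrt{k^3\log 2k}}. \tag{12}$$

Normalize $\|\Delta\|=1$. The quadratic form $a_w^2$ has matrix $A_w=\xi_w\xi_w^\top\otimes Q_w\otimes Q_w$. By (10) and (11), $\mathbb EA_w\succeq(0.9/k)I$. Also,

$$\|\mathbb EA_w^2\|\le\big\|\mathbb E\,\|\xi_w\|^2\xi_w\xi_w^\top\big\|\le d+3.$$

For independent positive semidefinite $q\times q$ matrices, the master tail bound of Tropp (2012), combined with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\Pr\Big[\lambda_{\min}\big(\textstyle\sum A_w\big)\le\lambda_{\min}\big(\sum\mathbb EA_w\big)-t\Big]\le q\exp\Big(-\dfrac{t^2}{2\|\sum\mathbb EA_w^2\|}\Big).$$

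Taking $q=(d+1)d^2$ and $t=0.4n/k$ gives our first event: $\sum a_w^2\ge n/(2k)$ for all unit $\Delta$.

An $m\times d$ standard Gaussian matrix has norm above $\sqrt m+\sqrt d+t$ with probability at most $e^{-t^2/2}$. A union bound over subsets gives the second event: for all nonempty $B\subset W_2$,

$$\sum_{w\in B}\|\Delta(\mu_w)\|_F^2\le\Big\|\sum_{w\in B}\xi_w\xi_w^\top\Big\|\le\kappa_2\Big(d+|B|\log\frac{en}{|B|}\Big). \tag{13}$$

In particular, $\sum a_w^2\le2\kappa_2n$. So the set $B=\{w:a_w^2>h\}$ has at most $2\kappa_2n/h$ elements. With $h=\kappa_3k\log2k$, (13) gives $\sum_{w\in B}a_w^2\le n/(4k)$. The remaining terms then give $n/(4k)\le\sqrt h\sum a_w$, which is (12).

*Next, we construct an approximate dual certificate.* Bernstein's inequality on a net of the sphere shows that $\sum_{W_1}\mu_w\mu_w^\top$ is within $O(\sqrt{nd}+d)$ of $(\sum_{W_1}\gamma_w)I$ in operator norm. Centering changes it by $O(d)$. Since $\gamma_w\ge1/k$, on this third event we can rescale $M$ so that $I\preceq M\preceq2I$. Condition on $M$, which is independent of the words in $W_2$.

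The map $\Phi(X)=\frac1n\sum\mathbb E\,Q_wXQ_w$ is self-adjoint and commutes with orthogonal conjugation. It therefore acts as one scalar on multiples of $I$, and as another on traceless symmetric matrices. By (11), both scalars lie in $[1-2k/d,1]$. Hence $M'=\Phi^{-1}(M)$ satisfies

$$\|M'-M\|\le7k/d,\qquad I/2\preceq M'\preceq3I.$$

Put $E_w=Q_wM'Q_w-M$. Then $\|E_w\|_F\le6\sqrt k+7k/\sqrt d\le8\sqrt k$.

The sum $\Xi=\sum\xi_w\otimes E_w$ has mean zero. Its zeroth component does by the choice of $M'$, and the others do by (10). The summands are independent, so $\mathbb E\|\Xi\|_F^2\le64nk(d+1)$. Markov's inequality gives the fourth event, $\|\Xi\|_F\le\kappa_4\sqrt{nkd}$.

Now let $\Gamma$ be feasible in Step 2, and put $\Delta=\Gamma^*-\Gamma$. Feasibility says $C_w+\Delta(\mu_w)\succeq0$, and so $Q_w\Delta(\mu_w)Q_w\succeq0$. The objective at $\Gamma$ exceeds the objective at the feasible point $\Gamma^*$ by

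$$
\begin{aligned}
\sum_w\langle M,\Delta(\mu_w)\rangle
&=\sum_w\langle M',Q_w\Delta(\mu_w)Q_w\rangle-\langle\Xi,\Delta\rangle\\
&\ge\frac12\sum_wa_w-\kappa_4\sqrt{nkd}\,\|\Delta\|.
\end{aligned}
$$

By (12) and the bound on $V$, this is positive unless $\Delta=0$. So Step 2 finds $\Gamma^*$, and $\hat C_w=C_w$ for all words.

*Finally, we separate the senses.* The tensor $K_w$ vanishes when any argument lies in $\ker C_w$, so $\Theta^*$ solves Step 3. Applying (12) to each matrix slice of the difference of two solutions shows that it is the only solution. Thus $\hat K_w=K_w$.

Step 4 is carried out by Jennrich's algorithm (Leurgans et al., 1993). Almost surely, the vectors $u_s=(1,v_s)$ of one word are linearly independent. For a random $a\in\mathbb R^{d+1}$, the recovered moments give

$$B_2=\sum_s\alpha_su_su_s^\top,\qquad B_3=\sum_s\alpha_s\langle a,u_s\rangle u_su_s^\top.$$

The nonzero eigenvalues of $B_3B_2^{+}$ are the almost surely distinct numbers $\langle a,u_s\rangle$. Their eigenvectors, scaled to have first coordinate one, are the $u_s$. The weights solve $\sum_s\alpha_su_s=\xi_w$. ∎

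**Relationship to Sparse Coding.** Arora et al. (2018) decompose (1) by requiring many words to share a small dictionary of discourse atoms. Theorem 4 needs no shared atoms, as its sense vectors are independent. In exchange, it uses two more derivatives. What the words share is the distortion $\Gamma^*$, and this is why they are processed together.

**Relationship to Factor Analysis.** Step 2 adapts minimum-trace factor analysis, which separates a low-rank positive semidefinite matrix from a diagonal one (see Saunderson et al., 2012). Here the part to be removed is a full matrix for each word, constrained only by its affine dependence on $g_w$.

## 4 Tests of the Hypotheses

**Vocabulary size.** If $2\le V\le d+1$, the log-odds construction in the corollary gives a monosemous rival of dimension at most $d$. So the threshold $d+2$ is sharp.

**Genericity.** No vocabulary size suffices for *all* sense vectors. Index the words by $a\in\{0,\dots,m-1\}^d$, and take

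$$F_a(c)=\prod_{i=1}^d\big(e^{mc_i}+e^{(m+1)c_i}\big)^{a_i}.$$

Word $a$ has $\prod_i(a_i+1)$ senses, and all sense vectors in the vocabulary are distinct. In the coordinates $c'_i=mc_i+\log(1+e^{c_i})$, however, $F_a=e^{\langle a,c'\rangle}$. So for every $\pi$, including a Gaussian, there is a monosemous rival of the same dimension.

**Window length.** When the rival's discourse distribution is unrestricted, no fixed window length suffices. Cui and Xu (2026) prove a related impossibility for latent variable models with flexible latent distributions.

**Proposition.** *Take a generic model whose $\pi$ has a density, and fix $n$. Every sufficiently small perturbation of its vectors and biases gives the same law of $n$-word windows, for a suitable discourse distribution.*

*Proof.* Let $\Psi(c)$ be the law of the word counts in a window, given $c$. Its coordinates are positive multiples of the degree-$n$ monomials in $p(c)$. After the translation in Theorem 1, the $F_w$ are algebraically independent, so these coordinates are linearly independent analytic functions.

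Thus the law of $\Psi(c)$ is not carried by any proper affine subspace of its simplex. Its mean therefore lies in the relative interior of a full-dimensional convex hull of finitely many points $\Psi(c_i)$. It stays in the hull when these points move slightly. The new convex weights define the required distribution on the $c_i$. ∎

## 5 Conclusions

In the log-linear discourse model, the sense vectors of the hand-labeling thought experiment are generically determined by the unlabeled language, along with their number and frequencies. The vocabulary threshold is exactly $d+2$. Dropping senses costs one dimension for each word affected, until the dimension reaches $V-1$. For random sense vectors, a convex program separates the curvature caused by polysemy from the curvature caused by the choice of coordinates.

The identifiability theorems are qualitative, and the algorithm takes exact derivatives as input. How much text is needed to recover the senses to a given accuracy is left for future work.
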